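\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\W}{\mathsf W_1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{A dimension threshold for the exactly trained\\ Wasserstein GAN bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resampling from a well-trained Wasserstein GAN gives a consistent bootstrap in fixed dimension. We determine how far the dimension $p$ can grow when each observation consists of i.i.d.\ bounded blocks with a bounded density, and training minimizes the exact Wasserstein-1 loss. We treat two kinds of sufficiently expressive generator classes: fixed-depth networks of any width with slowly growing norms, when $p=n^{o(1)}$; and maps with Lipschitz constant $o(\sqrt{p\log n})$, trained with unlimited noise. On all but a vanishing fraction of blocks, every near-minimizer learns Shannon's optimal reproduction law for lossy compression with a total budget of $\log n$ nats. Bootstrap intervals for the means of i.i.d.\ coordinates therefore have correct average coverage if and only if $p=o(\log n)$. For every $c>0$, there is a least squares example with $p\sim c\log n$ in which average coverage tends to zero. The Lipschitz threshold is sharp in order.
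\end{abstract}

\section{Introduction}

A bootstrap is specified by the law from which it resamples. \citet{efron} used the empirical measure and also considered smoothing it. \citet{tran} proposed resampling from a learned generative model. They proved that a well-trained Wasserstein generative adversarial network (W-GAN; \citealp{arjovsky}) gives a consistent bootstrap for regular M-estimators when the dimension $p$ is fixed. They also suggested, with support from simulations, that such procedures could ease the curse of dimensionality. Their Remark~3.1 leaves the theory for growing $p$ aside.

A different tradition, begun by \citet{shannon}, asks how well a long random vector can be represented by one of $n$ codewords. Good codewords do not resemble the source. They have smaller variance, and for a bounded scalar source their optimal letter distribution is discrete. This paper shows that a W-GAN with an ideal discriminator solves Shannon's problem, and that the bootstrap inherits the distortion.

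We take observations made of $m$ i.i.d.\ bounded blocks of fixed size, with a bounded density, and estimate one parameter per block. Efron's bootstrap is then valid for each block however large $m$ is. Only the training of the generator is high-dimensional. There are three findings.
\begin{enumerate}[label=(\alph*)]
\item For the network class of \citet{tran}, with a ReLU or leaky ReLU activation and any width, every near-minimizer loses a fixed fraction of the variance once $p\gtrsim\log n$, provided $p=n^{o(1)}$. The bootstrap then fails even for sample means (Theorem~\ref{thm:deficit}).
\item For expressive classes obeying a norm or Lipschitz restriction, the learned law of a typical block converges to Shannon's reproduction law at rate $\lim(\log n)/m$ (Theorem~\ref{thm:limit}). This gives the exact limit of the average coverage and the threshold $p=o(\log n)$ (Theorem~\ref{thm:coverage}).
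\item With unlimited training noise, the failure persists for all Lipschitz bounds $o(\sqrt{p\log n})$. Above that order, the generator can memorize the sample and validity returns (Theorem~\ref{thm:memory}).
\end{enumerate}
These results do not conflict with the fixed-$p$ theorems of \citet{tran}. They mark the limit of any extension that keeps the ideal discriminator.

Section~\ref{sec:frame} sets up the problem and discusses earlier work. Sections~\ref{sec:gen} and~\ref{sec:boot} state the results for the generator and for the bootstrap. Section~\ref{sec:proofs} proves them, using lemmas established in Section~\ref{sec:lemmas}.

\section{The GAN bootstrap in growing dimension}\label{sec:frame}

\subsection{Framework}

Fix $k\ge1$, and put $\cC=[-1,1]^k$ and $p=km$. A vector $z\in\R^p$ has blocks $z^1,\dots,z^m\in\R^k$. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\W$ for the Wasserstein-1 distance, and $\Phi$ for the standard normal distribution function. Random choices and suprema are assumed measurable.

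\begin{assumption}[Data and noise]\label{as:data}
The law $\mu$ on $\cC$ has mean zero and a Lebesgue density bounded by $\kappa$. The data $Z_1,\dots,Z_n$ are i.i.d.\ from $\mu^{\otimes m}$. The noise $U_1,\dots,U_n$ is independent of the data and i.i.d.\ from the uniform law $\P_U$ on $\cC^m$. As $n\to\infty$,
\[
m=m_n\to\infty\qquad\text{and}\qquad (\log n)/m\to R\in[0,\infty].
\]
\end{assumption}

Thus $R=\infty$ means $p=o(\log n)$. Put $\sigma^2=\int|z|^2d\mu$, and let $\bP_n^Z$ and $\bP_n^U$ be the two empirical measures. The loss of a generator $G:\cC^m\to\R^p$ is
\[
\ell_n(G)=\W(G\#\Lambda_n,\bP_n^Z)=\sup_{f\ 1\text{-Lipschitz}}\Big\{\int f\circ G\,d\Lambda_n-\int f\,d\bP_n^Z\Big\}.
\]
Here $\Lambda_n=\bP_n^U$, as in \citet{tran}, or $\Lambda_n=\P_U$, which models an unlimited supply of noise.

\begin{assumption}[Training]\label{as:train}
The generator $\hat G_n$ lies in a nonrandom class $\cG_n$ and satisfies $\ell_n(\hat G_n)\le\inf_{G\in\cG_n}\ell_n(G)+o_\P(\sqrt p)$.
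\end{assumption}

Assumption~5.3(b) of \citet{tran} asks that the discriminator asymptotically attain the Lipschitz supremum, and that the resulting loss vanish. We keep the first requirement. For the classes below, the second is impossible when $R<\infty$, by \eqref{eq:losslower}. Assumption~\ref{as:train} replaces it by near-optimality.

\begin{assumption}[Generator class]\label{as:class}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_n=\bP_n^U$, and each $G\in\cG_n$ is a network $G(u)=x^{(L)}$, where $x^{(0)}=u$ and
\[
x^{(l)}=\alpha(A^{(l)}x^{(l-1)}+b^{(l)}),\qquad \|A^{(l)}\|_{\rm op}\le B_n,\quad |b^{(l)}|\le B_n\sqrt p.
\]
The depth $L$ is fixed and the widths are arbitrary. The activation $\alpha$ acts componentwise, is $1$-Lipschitz, and vanishes at $0$. Finally, $B_n\ge1$ and $B_n^C\log p=o(\log n)$ for every fixed $C>0$.
\item $\Lambda_n=\P_U$, and each $G\in\cG_n$ is $K_n$-Lipschitz, where $K_n=o(\sqrt{p\log n})$.
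\end{enumerate}
\end{assumption}

The last condition is needed for exact limits, but not for Theorem~\ref{thm:deficit}.

\begin{assumption}[Expressivity]\label{as:rich}
For every law $\nu$ on $\cC$, $\inf_{G\in\cG_n}\W(G\#\P_U,\nu^{\otimes m})=o(\sqrt p)$.
\end{assumption}

Let $\Pi$ be the projection onto $\cC^m$. Bootstrap samples are drawn from $(\Pi\hat G_n)\#\P_U$, which keeps synthetic data in the known range. We write $Q_j$ for the $j$th block marginal of this random law.

\subsection{Examples}

\begin{example}[The original class]\label{ex:original}
The class in Definition~2.1 and Assumption~5.3(a) of \citet{tran} has fixed depth and norm bounds. It satisfies Assumption~\ref{as:class}(a) whenever $p=n^{o(1)}$. For ReLU or leaky ReLU, it is closed under $G\mapsto tG$ for $0\le t\le1$. Take $\alpha(x)=\max(x,x/2)$, depth $2$, norm bound $2$ and width at least $p$. Since $\alpha(-2\alpha(-u))=u$, the class then generates uniform data exactly.
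\end{example}

\begin{example}[Expressive classes]
Assumption~\ref{as:rich} holds for the class of all $K_n$-Lipschitz maps if $K_n\to\infty$. Indeed, approximate $\nu$ in Wasserstein-2 distance by a Lipschitz image of the uniform law on $\cC$, and apply that map to each block. It also holds for all networks in Assumption~\ref{as:class}(a) of width at most $W_n$, if $\alpha$ is a leaky ReLU, $L\ge2$, $B_n\to\infty$ and $W_n/p\to\infty$. Since $\alpha$ is invertible, a fixed network approximates the block map \citep{leshno}. Running $m$ copies in parallel preserves operator norms and multiplies bias norms by $\sqrt m$. For any $p=n^{o(1)}$, one may take $B_n=1\vee\log(\log n/\log p)$.
\end{example}

\subsection{Discussion}

\citet{linhan} extend the generative bootstrap, including W-GANs, to empirical processes under a fixed data law. \citet{liangma} study a diffusion bootstrap for high-dimensional regression. They give examples in which Wasserstein convergence does not control the bootstrap variance. Our question is what Wasserstein training itself produces.

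That the empirical Wasserstein loss can mislead is known \citep{arora,bellemare}. The closest works are \citet{feizi} and \citet{stanczuk}. The first shows that, for Gaussian data and quadratic transport cost, even a one-parameter linear generator converges at the slow rate $n^{-2/p}$. The second relates minibatch Wasserstein minimizers to geometric medians, and shows empirically that blurred samples can score better than real ones. We identify the limit of every near-minimizer over nonparametric classes, for a general bounded block law, and locate the thresholds in dimension and Lipschitz constant.

An explicit entropic penalty is known to turn transport projection into deconvolution \citep{rigollet}, to shrink Gaussian covariances \citep{reshetova}, and to yield rate--distortion solutions \citep{yang}. Here there is no penalty, and the finite sample has the same effect. Our proofs adapt the pointwise coding converse of \citet{kontoyiannis} and the soft covering argument of \citet{wyner}; see also \citet{weissman} on the empirical laws of good codes. Gaussian isoperimetry was applied to Lipschitz generators by \citet{salmona} and \citet{issenhuth}.

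\section{Theory for the trained generator}\label{sec:gen}

Let $I$ denote mutual information in nats. For $R<\infty$, the distortion--rate function of $\mu$ is
\begin{equation}\label{eq:DR}
D(R)=\min\big\{\E|X-Y|^2:\ X\sim\mu,\ Y\in\cC,\ I(X;Y)\le R\big\}.
\end{equation}
Lemma~\ref{lem:rd} collects the classical facts we need. The law $\nu_R$ of an optimal $Y$ is unique, with mean zero and total variance $\sigma^2-D(R)$. It is singular, and it has finite support if $k=1$. Moreover,
\begin{equation}\label{eq:slb}
D(R)\ge\frac{k\,\kappa^{-2/k}}{2\pi e}\,e^{-2R/k}>0,\qquad\text{where } e^{-2R/k}=\lim n^{-2/p}.
\end{equation}
In particular $\nu_0=\delta_0$ and $D(0)=\sigma^2$. We set $\nu_\infty=\mu$ and $D(\infty)=0$.

When $k=1$, let $\Delta_j$ be the Kolmogorov distance between the laws of $\sqrt n\,$(sample mean $-$ population mean) for $n$ draws from $Q_j$ and for $n$ draws from $\mu$.

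\begin{theorem}[Variance deficit]\label{thm:deficit}
Suppose Assumptions~\ref{as:data}, \ref{as:train} and~\ref{as:class}(a) hold with $R<\infty$, and that $tG\in\cG_n$ whenever $G\in\cG_n$ and $0\le t\le1$. Then
\[
\frac1m\int|\hat G_n|^2\,d\P_U\le\sigma^2-D(R)+o_\P(1).
\]
If $k=1$, then also $m^{-1}\sum_j\Delta_j\ge 0.12\,D(R)/\sigma^2-o_\P(1)$.
\end{theorem}

By Example~\ref{ex:original}, this failure occurs even when the class contains the true generator. For expressive classes the deficit is exactly $D(R)$ after projection by $\Pi$, and the whole block law can be identified.

\begin{theorem}[Limit of the learned law]\label{thm:limit}
Under Assumptions~\ref{as:data}--\ref{as:rich}, for every $R\in[0,\infty]$,
\[
\frac{\ell_n(\hat G_n)}{\sqrt m}=\sqrt{D(R)}+o_\P(1)\qquad\text{and}\qquad
\frac1m\sum_{j=1}^m\W(Q_j,\nu_R)=o_\P(1).
\]
\end{theorem}

For example, let both data and noise be uniform on the cube, with $p\asymp\log n$. Then a typical synthetic coordinate concentrates near finitely many values. Under Assumption~\ref{as:class}(b), no amount of width or depth prevents this. A larger Lipschitz constant does.

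\begin{theorem}[Sharpness of the Lipschitz bound]\label{thm:memory}
Suppose Assumptions~\ref{as:data} and~\ref{as:train} hold with $R<\infty$ and $\Lambda_n=\P_U$. Let $\cG_n$ consist of all $K_n$-Lipschitz maps, where $K_n/\sqrt{p\log n}\to\infty$. Then $\ell_n(\hat G_n)=o_\P(\sqrt p)$ and $m^{-1}\sum_j\W(Q_j,\mu)=o_\P(1)$.
\end{theorem}

\section{Theory for regular M-estimators}\label{sec:boot}

Let $\Theta$ be a compact convex subset of a Euclidean space. Let $\mathsf L(\theta,z)$ and its first two derivatives in $\theta$ be jointly continuous on $\Theta\times\cC$. For a law $\rho$ on $\cC$, let $\theta(\rho)$ be a maximizer of $\int\mathsf L(\theta,z)\rho(dz)$. Call $\rho$ \emph{regular} if the maximizer is unique and interior, with nonsingular Hessian $H$. For a fixed vector $a$ and regular $\rho$, put
\[
v^2(\rho)=a^\top H^{-1}\,{\rm Var}_\rho\{\nabla_\theta\mathsf L(\theta(\rho),\cdot)\}\,H^{-1}a.
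\]

Let $\hat\theta_j$ be the M-estimator based on $Z_1^j,\dots,Z_n^j$, and $\tilde\theta_j$ the one based on $n$ draws from $Q_j$. Let $q_j(\cdot)$ be the conditional quantile function of $\sqrt n\,a^\top\{\tilde\theta_j-\theta(Q_j)\}$. This is the centering used by \citet{tran}. At nominal level $1-\beta\in(0,1)$, the average coverage of the equal-tailed intervals is
\[
{\rm cov}_n=\frac1m\sum_{j=1}^m\P\Big(q_j(\beta/2)\le\sqrt n\,a^\top\{\hat\theta_j-\theta(\mu)\}\le q_j(1-\beta/2)\Big).
\]
Write $z_\beta=\Phi^{-1}(1-\beta/2)$.

\begin{theorem}[Bootstrap coverage]\label{thm:coverage}
Suppose Assumptions~\ref{as:data}--\ref{as:rich} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ and $\nu_R$ are regular and $v(\mu)>0$, then
\[
{\rm cov}_n\to2\Phi\big(z_\beta\,v(\nu_R)/v(\mu)\big)-1.
\]
In particular, ${\rm cov}_n\to1-\beta$ when $p=o(\log n)$.
\item For $k=1$ and the sample mean, the limit is $2\Phi\big(z_\beta\sqrt{1-D(R)/\sigma^2}\big)-1$. It equals $1-\beta$ if and only if $p=o(\log n)$, and it is zero if $p/\log n\to\infty$.
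\item Let $k=2$. For every $R\in(0,\infty)$ there is a rectangle such that, if $\mu$ is uniform on it, then ${\rm cov}_n\to0$ for the least squares slope through the origin.
\end{enumerate}
\end{theorem}

For uniform data, \eqref{eq:slb} gives $D(R)/\sigma^2\ge\{6/(\pi e)\}\lim n^{-2/p}$. Nominal $95\%$ intervals for the means thus have limiting coverage below $91\%$ if $p\sim2\log n$, and below $80\%$ if $p\sim10\log n$.

\begin{remark}
The theorems concern averages over blocks and do not determine what happens in one prespecified block. They also concern the exact loss. They do not cover the simulations of \citet{tran}, which use dependent coordinates and a finitely trained discriminator. They do show that a general high-dimensional theory for these generator classes cannot rest on training being close to ideal.
\end{remark}

\section{Proofs of main theorems}\label{sec:proofs}

We abbreviate $D(R)$ to $D$. The norms $\|\cdot\|$ and $\|\cdot\|_n$ are those of $L^2(\P_U)$ and $L^2(\bP_n^U)$. Constants $c,C>0$ do not depend on $n$. For $\lambda>0$ and a law $\rho$ on $\cC$, define
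\[
h_\rho(x)=\int e^{-\lambda|x-y|^2}\rho(dy),\qquad F_\lambda(\rho)=-\int\log h_\rho\,d\mu,\qquad
S_\rho(y)=\int\frac{e^{-\lambda|x-y|^2}}{h_\rho(x)}\mu(dx).
\]
Note that $\int S_\rho\,d\rho=1$.

For $0<R<\infty$, take $\lambda$ from Lemma~\ref{lem:rd}(b) and put $\cE(\rho)=\{F_\lambda(\rho)-F_\lambda(\nu_R)\}/\lambda$. For $R=0$, put $\cE(\rho)=\int|y|^2d\rho$. In both cases $\cE$ is nonnegative, convex, and zero only at $\nu_R$. It is also $\W$-Lipschitz; for $R>0$ this uses $h_\rho\ge e^{-4k\lambda}$ on $\cC$.

For $z,y\in\cC^m$ and $J\subseteq\{1,\dots,m\}$, let $\rho_{y,J}$ be the empirical law of $(y^j)_{j\in J}$. Define
\[
e_J(y)=\frac{|J|}m\cE(\rho_{y,J}),\qquad s_J(z,y)=\frac{|z-y|^2}m-D-e_J(y),
\]
with $e_\emptyset=0$. Since $|J|\,\W(\rho_{y,J},\rho_{y',J})\le\sqrt m\,|y-y'|$, there is a constant $C_0$ such that
\begin{equation}\label{eq:lip}
|s_J(z,y)-s_J(z,y')|\le C_0|y-y'|/\sqrt m.
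\end{equation}

The central estimate is Lemma~\ref{lem:converse}. It says that no generator can be coupled to the data so that $s_J$ is appreciably negative. Taking $J=\emptyset$ there and using $|z-G(u)|\ge|z-\Pi G(u)|$, we obtain, under Assumptions~\ref{as:data} and~\ref{as:class},
\begin{equation}\label{eq:losslower}
\inf_{G\in\cG_n}\ell_n(G)\ge\sqrt m\,\{\sqrt D-o_\P(1)\}.
\end{equation}
Below, $\hat\gamma$ is a coupling of $\Lambda_n$ and $\bP_n^Z$ with $\int|z-\hat G_n(u)|\,d\hat\gamma=\ell_n(\hat G_n)$.

\subsection{Proof of Theorem \ref{thm:deficit}}

\step{Step 1: Shrinking improves a generator with too much variance.}
Put $\tau=\|\hat G_n\|/\sqrt m$, $V=\hat G_n(u)$ and $r_t=|z-tV|/\sqrt m$. Expanding the square gives
\begin{equation}\label{eq:shrink}
r_t^2=r_1^2-(1-t)\Big(r_1^2-\frac{|z|^2}m+t\frac{|V|^2}m\Big).
\end{equation}
Comparison with the zero generator gives $\int|V|\,d\hat\gamma\le2\sqrt p+o_\P(\sqrt p)$. Lemma~\ref{lem:net}(c) then implies $\tau\le2\sqrt k+o_\P(1)$.

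Fix $\epsilon>0$ and put $t=(\sigma^2-D+\epsilon/2)/(\sigma^2-D+\epsilon)\in(0,1)$. Work on the event $\tau^2\ge\sigma^2-D+\epsilon$. By Lemma~\ref{lem:converse}, the law of large numbers and Lemma~\ref{lem:net}(c), the following hold outside a set of $\hat\gamma$-mass $o_\P(1)$:
\[
r_1^2\ge D-\frac\epsilon{12},\qquad\frac{|z|^2}m\le\sigma^2+\frac\epsilon{12},\qquad
t\frac{|V|^2}m\ge\sigma^2-D+\frac{5\epsilon}{12},\qquad r_1\le4\sqrt k.
\]
There, \eqref{eq:shrink} yields $r_t\le r_1-(1-t)\epsilon/(32\sqrt k)$. Everywhere, $r_t\le tr_1+(1-t)\sqrt k\le r_1+\sqrt k$. Integrating gives
\[
\ell_n(t\hat G_n)\le\ell_n(\hat G_n)-c\sqrt m+o_\P(\sqrt m).
\]
By Assumption~\ref{as:train}, the event has probability tending to zero.

\step{Step 2: Pass to the bootstrap distribution.}
Let $\sigma_j^2$ be the variance of $Q_j$, so that $m^{-1}\sum_j\sigma_j^2\le\tau^2$. Evaluate both distribution functions at $\sigma_j+n^{-1/8}$. The bootstrap value is at least $\Phi(1)-Cn^{-1/4}$. This follows from the Berry--Esseen theorem if $\sigma_j\ge n^{-1/4}$, since the third absolute central moment is at most $2\sigma_j^2$, and from Chebyshev's inequality otherwise. The true value is $\Phi(\sigma_j/\sigma)+o(1)$, uniformly in $j$. Since $x\mapsto\Phi(\sqrt x)$ is concave and increasing,
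\[
\frac1m\sum_j\Delta_j\ge\Phi(1)-\Phi\big(\sqrt{1-D/\sigma^2}\big)-o_\P(1)\ge\frac{\Phi'(1)}2\frac D{\sigma^2}-o_\P(1).
\]
Finally, $\Phi'(1)/2>0.12$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

\step{Step 1: Find the optimal loss.}
Let $Y_1,\dots,Y_n$ be i.i.d.\ from $\nu_R^{\otimes m}$ and independent of the data, with empirical measure $\bP_n^Y$. We claim that
\begin{equation}\label{eq:achieve}
\E\,\W(\bP_n^Y,\bP_n^Z)\le\sqrt m\,\{\sqrt D+o(1)\}.
\end{equation}
For $R=0$, this is $\E|Z_1|\le\sigma\sqrt m$. For $0<R<\infty$, apply Lemma~\ref{lem:cover} to $(1-\epsilon)\pi_\lambda+\epsilon\,\mu\otimes\nu_R$, with $\pi_\lambda$ from Lemma~\ref{lem:rd}. This coupling has information at most $(1-\epsilon)R$ and cost at most $D+4k\epsilon$. For $R=\infty$, partition $\cC$ into finitely many cells of diameter at most $\epsilon$. Apply the lemma to two copies of $\mu$ that share a cell and are independent given it. Letting $\epsilon\downarrow0$ proves \eqref{eq:achieve}.

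By Assumption~\ref{as:rich}, there are nonrandom $G_n^*\in\cG_n$ and i.i.d.\ pairs $(U_i,Y_i)$, independent of the data, with $\E|G_n^*(U_i)-Y_i|=o(\sqrt m)$. Hence $\E\,\ell_n(G_n^*)\le\sqrt m\{\sqrt D+o(1)\}$ when $\Lambda_n=\bP_n^U$. Convexity of $\W$ gives the same bound when $\Lambda_n=\P_U$.

By \eqref{eq:losslower}, the negative part of $\ell_n(G_n^*)/\sqrt m-\sqrt D$ tends to zero in probability, and so in mean because it is bounded. The expectation bound then forces the positive part to vanish in mean. Assumption~\ref{as:train} and \eqref{eq:losslower} give the first assertion.

\step{Step 2: Reduce to the training noise, and treat $R=\infty$.}
Let $Q_j'$ be the $j$th marginal of $(\Pi\hat G_n)\#\Lambda_n$. It equals $Q_j$ under Assumption~\ref{as:class}(b). Under (a), $m^{-1}\sum_j\W(Q_j,Q_j')=o_\P(1)$ by Lemma~\ref{lem:net}(b). It therefore suffices to study $Q_j'$. The Cauchy--Schwarz inequality gives
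\begin{equation}\label{eq:marginal}
\frac1m\sum_j\W(Q_j',\mu)\le\frac{\ell_n(\hat G_n)}{\sqrt m}+\frac1m\sum_j\W\Big(\frac1n\sum_i\delta_{Z_i^j},\mu\Big).
\end{equation}
The last term has mean tending to zero. This settles $R=\infty$.

\step{Step 3: Identify the marginals when $R<\infty$.}
Fix $\eta>0$ and write $y=\Pi\hat G_n(u)$. Since $e_J$ is uniformly bounded, $s_J(z,y)>-\eta$ implies
\[
|z-y|/\sqrt m\ge\sqrt{D+e_J(y)}-\sqrt\eta\ge\sqrt D+c\,e_J(y)-\sqrt\eta,
\]
with $c$ independent of $\eta$. Integrate against $\hat\gamma$, use Lemma~\ref{lem:converse} and Step~1, and let $\eta\downarrow0$. This shows $\max_J\int e_J(y)\,d\hat\gamma=o_\P(1)$. The $\hat\gamma$-mean of $\rho_{y,J}$ is $\bar Q_J=|J|^{-1}\sum_{j\in J}Q_j'$. By Jensen's inequality,
\begin{equation}\label{eq:groups}
\max_{J\ne\emptyset}\frac{|J|}m\cE(\bar Q_J)=o_\P(1).
\end{equation}

Fix $\epsilon>0$. The laws on $\cC$ form a compact space under $\W$. Thus finitely many $\epsilon$-balls cover it, and $\W(\rho,\nu_R)\le\epsilon+C_\epsilon\cE(\rho)$ for all $\rho$. Group the indices $j$ by the first ball containing $Q_j'$. Balls are convex, so an index $j$ in a group $J$ satisfies
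\[
\W(Q_j',\nu_R)\le2\epsilon+\W(\bar Q_J,\nu_R)\le3\epsilon+C_\epsilon\cE(\bar Q_J).
\]
The number of groups is bounded. Averaging over $j$ and using \eqref{eq:groups} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:memory}}

We use the random ball partition of \citet{charikar}. Put $q=\min(p,\lceil\log n\rceil)$, so that $q\asymp\log n$ because $R<\infty$. A ball of radius $r=c_1\sqrt q$ in $\R^q$ has volume at most $(c_1\sqrt{2\pi e})^q$. Choose $c_1>0$ so that this is at most $n^{-2}$ for large $n$. Put $t=2\sqrt p/K_n$. Then $tq/r\to0$.

Draw $x_1,x_2,\dots$ independently and uniformly from $[-1-r,1+r]^q$, and form the cells
\[
\big([-1,1]^q\cap B(x_l,r-t)\big)\setminus\bigcup_{l'<l}B(x_{l'},r).
\]
Distinct cells are at distance at least $t$, and each has uniform mass at most $n^{-2}$. For a fixed $u\in[-1,1]^q$, the first center in $B(u,r)$ is uniform in that ball. Hence $u$ lies in a cell with probability $(1-t/r)^q\to1$. We can therefore fix finitely many cells of one realization with total mass $1-\delta_n$, where $\delta_n\to0$.

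Assign these cells in turn to the currently lightest of $n$ groups $A_1,\dots,A_n$. Each group ends with mass within $n^{-2}$ of $(1-\delta_n)/n$. The map equal to $Z_i$ on $A_i\times[-1,1]^{p-q}$ has Lipschitz constant at most $2\sqrt p/t=K_n$. By Kirszbraun's theorem it extends to $\cC^m$ with the same constant. Composing with $\Pi$ gives $G\in\cG_n$ whose law is within $\delta_n+1/n$ of $\bP_n^Z$ in total variation. Thus $\ell_n(G)\le2\sqrt p\,(\delta_n+1/n)$. Assumption~\ref{as:train} and \eqref{eq:marginal} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:coverage}}

\step{Step 1: Parts (a) and (b).}
Let $\rho_n\to\rho$ weakly, with $\rho$ regular. The empirical law of $n$ draws from $\rho_n$ also converges to $\rho$, in probability. By equicontinuity, the population and empirical criteria and their Hessians converge uniformly on $\Theta$. Both maximizers therefore tend to $\theta(\rho)$, and they solve their score equations with probability tending to one. Taylor expansion and the Lindeberg theorem show that $\sqrt n\,a^\top$ times their difference converges to $N(0,v^2(\rho))$. This includes the case $v(\rho)=0$.

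Choose $j$ uniformly at random, independently of everything else. Theorem~\ref{thm:limit} gives $Q_j\to\nu_R$ in probability. Arguing along almost surely convergent subsequences, the two bootstrap quantiles tend in probability to $\mp z_\beta v(\nu_R)$. The statistic $\sqrt n\,a^\top\{\hat\theta_j-\theta(\mu)\}$ converges to $N(0,v^2(\mu))$. Slutsky's theorem proves (a).

For (b), take $\mathsf L(\theta,z)=-(z-\theta)^2$ on $\Theta=[-2,2]$. Every law is regular, and $v^2(\nu_R)=\sigma^2-D$. Now use \eqref{eq:slb}.

\step{Step 2: Part (c).}
Let $\lambda$ and $\nu'$ be the multiplier and reproduction law of the uniform law on $[-1,1]$ at rate $R$. Let $S'$ be the corresponding function $S_{\nu'}$. Then $S'\le1$ on $[-1,1]$, and hence on $\R$, since $S'$ decreases away from that interval.

Put $b=\min\{1/3,(2\lambda)^{-1/2}\}$. Let $\xi$ and $\zeta$ be independent and uniform on $[-1,1]$ and $[-b,b]$, and let $\mu$ be the law of $(\xi-\zeta,\xi+\zeta)/\sqrt2\in\cC$. In the rotated coordinates $(\xi,\zeta)$, consider $\rho=\nu'\otimes\delta_0$. Hoeffding's lemma gives
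\[
S_\rho(s,t)=S'(s)\,e^{-\lambda t^2}\,\E e^{2\lambda t\zeta}\le S'(s)\,e^{-\lambda t^2+2\lambda^2b^2t^2}\le1.
\]
By Lemma~\ref{lem:rd}(a), $\rho$ minimizes $F_\lambda$. The density of the associated coupling $\pi_\lambda$ does not involve $\zeta$, so its information is $R$. Hence $\nu_R=\rho$.

In the original coordinates, $\nu_R$ lives on the diagonal. It is not a point mass, because $R>0$. For $\mathsf L(\theta,(x,y))=-(y-\theta x)^2$ on $[-2,2]$, it is therefore regular, with slope $1$ and zero residuals. Thus $v(\nu_R)=0$. The law $\mu$ is regular with slope $(1-b^2)/(1+b^2)$, and $v(\mu)>0$ because $\mu$ has a density. Part (a) applies. \qed

\section{Supporting lemmas}\label{sec:lemmas}

Assumption~\ref{as:data} is in force throughout.

\subsection{Rate--distortion lemmas}

The first lemma is classical \citep{shannon,blahut,rose}. We include a proof for our setting.

\begin{lemma}\label{lem:rd}
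\begin{enumerate}[label=(\alph*)]
\item $F_\lambda$ has a unique minimizer $\rho_\lambda$, characterized by $S_{\rho_\lambda}\le1$ on $\cC$. Its support is Lebesgue null, and finite if $k=1$. The measure
\[
\pi_\lambda(dx,dy)=\frac{e^{-\lambda|x-y|^2}}{h_{\rho_\lambda}(x)}\,\mu(dx)\rho_\lambda(dy)
\]
is a coupling of $\mu$ and $\rho_\lambda$.
\item For $0<R<\infty$, some $\pi_\lambda$ has information $R$. For any such $\lambda$, $F_\lambda(\rho_\lambda)=R+\lambda D(R)$, and $\rho_\lambda$ is the unique optimal law $\nu_R$ in \eqref{eq:DR}.
\item For $R<\infty$, \eqref{eq:slb} holds, and $\nu_R$ has mean zero and total variance $\sigma^2-D(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A minimizer exists by compactness. By strict convexity of $-\log$, two minimizers have the same $h_\rho$ $\mu$-almost everywhere. These functions are real analytic, so they agree everywhere, and Gaussian convolution is injective. The derivative of the convex functional $F_\lambda$ at $\rho$ toward $\rho'$ is $1-\int S_\rho\,d\rho'$. This gives the characterization. Since $\int S_{\rho_\lambda}d\rho_\lambda=1$, we have $S_{\rho_\lambda}=1$ on the support of $\rho_\lambda$, so $\pi_\lambda$ has the stated marginals. The support claims hold because $S_{\rho_\lambda}$ is real analytic and vanishes at infinity.

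(b) Let $X\sim\mu$ and $Y\sim\rho$, and put $d=\E|X-Y|^2$. The Gibbs variational inequality given $X$, and the Gaussian maximum entropy bound for $X-Y$, yield respectively
\begin{equation}\label{eq:gibbs}
I(X;Y)+\lambda d\ge F_\lambda(\rho),\qquad I(X;Y)\ge-\log\kappa-\frac k2\log\frac{2\pi e\,d}k.
\end{equation}
The information $I_\lambda$ and cost $d_\lambda$ of $\pi_\lambda$ satisfy $I_\lambda+\lambda d_\lambda=F_\lambda(\rho_\lambda)$. By uniqueness and compactness, $\rho_\lambda$ is continuous in $\lambda$, and so is $I_\lambda$. As $\lambda\downarrow0$, $I_\lambda\le F_\lambda(\delta_0)=\lambda\sigma^2\to0$. Comparison with the uniform law on an $\epsilon$-net gives $d_\lambda\le\epsilon^2+C_\epsilon/\lambda$. Hence $d_\lambda\to0$ as $\lambda\to\infty$, and $I_\lambda\to\infty$ by \eqref{eq:gibbs}. So $I_\lambda=R$ for some $\lambda$.

For any pair feasible in \eqref{eq:DR}, we then have $R+\lambda d\ge F_\lambda(\rho)\ge R+\lambda d_\lambda$. Thus $D(R)=d_\lambda$, and equality forces $\rho=\rho_\lambda$.

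(c) The second inequality in \eqref{eq:gibbs} gives \eqref{eq:slb}. Replacing $Y$ by $\E(X\mid Y)$ does not increase information, so an optimal pair has $Y=\E(X\mid Y)$. The mean and variance follow.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\pi$ couple $\mu$ and a law $\nu$ on $\cC$, with bounded density $w$ relative to $\mu\otimes\nu$, information $I<R$, and cost $d=\int|x-y|^2d\pi$. If $Y_1,\dots,Y_n$ are i.i.d.\ from $\nu^{\otimes m}$ and independent of the data, then $\E\,\W(\bP_n^Y,\bP_n^Z)\le\sqrt m\{\sqrt d+o(1)\}$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $I+\delta<R$. Put $w_m(z,y)=\prod_jw(z^j,y^j)$ and
\[
H(z,y)=w_m(z,y)\,\mathbf 1\{w_m(z,y)\le e^{m(I+\delta)},\ |z-y|^2\le m(d+\delta)\}.
\]
The law of large numbers under $\pi^{\otimes m}$ gives $\E H(Z_1,Y_1)\to1$. Let $a_i=n^{-1}\sum_lH(Z_i,Y_l)$ and $b_l=n^{-1}\sum_iH(Z_i,Y_l)$. Given $Z_i$, the variable $a_i$ has mean at most $1$ and variance at most $e^{m(I+\delta)}/n\to0$. Therefore $\E|a_i-1|\to0$, and likewise $\E|b_l-1|\to0$.

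A $1$-Lipschitz test function vanishing at $0$ is bounded by $\sqrt p$ on $\cC^m$. Duality thus gives
\[
\W(\bP_n^Y,\bP_n^Z)\le\frac1{n^2}\sum_{i,l}H(Z_i,Y_l)|Z_i-Y_l|+\frac{\sqrt p}n\sum_i\big(|a_i-1|+|b_i-1|\big).
\]
The right side has mean at most $\sqrt{m(d+\delta)}+o(\sqrt m)$. Let $\delta\downarrow0$.
\end{proof}

A \emph{codebook} is a nonempty subset of $\cC^m$ with at most $n$ points.

\begin{lemma}\label{lem:code}
Let $R<\infty$ and $\eta>0$. Let $\mathfrak Y_n$ be a family of codebooks, independent of the data, with $\log|\mathfrak Y_n|$ bounded by a nonrandom sequence that is $o(nm)$. Then
\[
\max_{\cY\in\mathfrak Y_n}\max_J\frac1n\Big|\Big\{i:\min_{y\in\cY}s_J(Z_i,y)\le-\eta\Big\}\Big|=o_\P(1).
\]
\end{lemma}

\begin{proof}
It suffices to show that, for $Z\sim\mu^{\otimes m}$ and large $n$, uniformly over fixed $\cY$ and $J$,
\begin{equation}\label{eq:one}
\P\Big(\min_{y\in\cY}s_J(Z,y)\le-\eta\Big)\le e^{-cm}.
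\end{equation}
Indeed, by independence over $i$, the maximum in the lemma then exceeds $\epsilon$ with conditional probability at most $|\mathfrak Y_n|\,2^m\,2^n\,e^{-c\epsilon nm}\to0$.

If $R=0$, then $e_J(y)\le|y|^2/m$, so $s_J(Z,y)\ge(|Z|^2-2Z^\top y)/m-\sigma^2$. Hoeffding's inequality and $n=e^{o(m)}$ give \eqref{eq:one}.

Let $R>0$ and $\delta=\lambda\eta/4$. The functions $\log h_\rho$ are uniformly bounded and uniformly Lipschitz on $\cC$. Apply Hoeffding's inequality on a finite net of them. With probability at least $1-Ce^{-cm}$,
\begin{equation}\label{eq:typical}
\sup_\rho\Big|\sum_{j\in T}\log h_\rho(Z^j)+|T|F_\lambda(\rho)\Big|\le\delta m\qquad\text{for }T\in\{J,J^c\}.
\end{equation}
Define
\[
M_y=\prod_{T\in\{J,J^c\}}\ \prod_{j\in T}\frac{e^{-\lambda|Z^j-y^j|^2}}{h_{\rho_{y,T}}(Z^j)}.
\]
For each nonempty $T$, the numbers $S_{\rho_{y,T}}(y^j)$, $j\in T$, have average $1$, so their product is at most $1$. Hence $\E M_y\le1$. By Markov's inequality, $\max_{y\in\cY}M_y\le ne^{\delta m}$ with probability at least $1-e^{-\delta m}$. On the other hand, \eqref{eq:typical} and Lemma~\ref{lem:rd}(b) give
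\[
\log M_y\ge-\lambda|Z-y|^2+m(R+\lambda D)+\lambda m\,e_J(y)-2\delta m=m\{R-2\delta-\lambda s_J(Z,y)\}.
\]
On both events, $\lambda s_J(Z,y)\ge R-(\log n)/m-3\delta>-\lambda\eta$ for all $y\in\cY$ and large $n$. This proves \eqref{eq:one}.
\end{proof}

\subsection{Lemmas on generators}

Spectral norms alone do not give distribution-free, size-independent capacity bounds \citep{golowich}. The next lemma removes the width by using the product structure of the noise and the condition $p=n^{o(1)}$.

\begin{lemma}\label{lem:net}
Suppose Assumption~\ref{as:class}(a) holds.
\begin{enumerate}[label=(\alph*)]
\item For each $\epsilon\in(0,1)$ there is a nonrandom set $\cN_n$ of maps, with $\log|\cN_n|\le n^{o(1)}$, that has the following property. With probability tending to one, every $G\in\cG_n$ has some $G^\circ\in\cN_n$ with $\|G-G^\circ\|\vee\|G-G^\circ\|_n\le\epsilon\sqrt p$.
\item $\sup_{G\in\cG_n}m^{-1}\sum_j\W\big((\Pi G)^j\#\bP_n^U,\,(\Pi G)^j\#\P_U\big)=o_\P(1)$.
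\item If $R<\infty$, then $\sup_{G\in\cG_n}\int\min\big\{1,\,m^{-1/2}\big||G(u)|-\|G\|\big|\big\}\,\bP_n^U(du)=o_\P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $B=B_n$. Let $V_d$ be the space of polynomials of total degree at most $d$ in $p$ variables, and let $\mathsf T_d$ be the orthogonal projection onto it in $L^2(\P_U)$.

\step{Step 1: Approximate one neuron.}
Let $\psi_\iota$, $\iota\in\mathbb N_0^p$, be the orthonormal product Legendre polynomials. For Lipschitz $f$, the Legendre differential equation gives the standard identity
\[
\int\sum_{a=1}^p(1-u_a^2)(\partial_af)^2\,d\P_U=\sum_\iota\Big(\sum_a\iota_a(\iota_a+1)\Big)\langle f,\psi_\iota\rangle^2.
\]
The weight of a basis element of degree $d$ lies between $2d$ and $d(d+1)$. Composing $f$ with a $1$-Lipschitz $\varphi$ does not increase the left side. Hence, for $g\in V_d$ with $\|g\|\le1$ and $d\ge1$,
\begin{equation}\label{eq:legendre}
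\|\varphi\circ g-\mathsf T_{d'}(\varphi\circ g)\|^2\le d^2/d'.
\end{equation}
Put $\delta=\epsilon/(4LB^L)$, $d_0=1$ and $d_l=\lceil d_{l-1}^2/\delta^2\rceil$. Then $d:=d_L\le CB^C$. By assumption, both $1/\delta$ and $N:=\{3(p+1)\}^d$ are $n^{o(1)}$. We have $\dim V_d\le(p+1)^d$, and $\psi_\iota^2\le3^d$ for basis elements of $V_d$. Therefore $\sup|g|\le N\|g\|$ on $V_d$.

\step{Step 2: Pass to the empirical norm.}
Consider all functions $f=\varphi\circ g-g'$, where $g,g'$ lie in the unit ball of $V_d$ and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. They are bounded by $2N$. Discretize the two unit balls and the restrictions of $\varphi$ to $[-N,N]$. This gives a sup-norm net of mesh $\delta^2/(8N)$ whose log-cardinality is polynomial in $N/\delta$, hence $n^{o(1)}$. For each net element, Hoeffding's inequality bounds the probability of $\|f\|_n^2>\|f\|^2+\delta^2$ by $\exp(-n^{1-o(1)})$. So, with probability tending to one, $\|f\|_n^2\le\|f\|^2+3\delta^2$ for all such $f$. Work on this event.

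Write a nonconstant $g\in V_{d_{l-1}}$ as $b+sg_0$, with $s={\rm sd}(g)$ and $g_0$ standardized. Apply \eqref{eq:legendre} to $g_0$ and $\varphi(x)=\{\alpha(b+sx)-\alpha(b)\}/s$. It follows that
\begin{equation}\label{eq:neuron}
\alpha\circ g-\mathsf T_{d_l}(\alpha\circ g)\quad\text{has norm at most }2\delta\,{\rm sd}(g)\text{ in both }\|\cdot\|\text{ and }\|\cdot\|_n.
\end{equation}
For constant $g$ this is trivial.

\step{Step 3: Propagate through the layers.}
Set $g^{(0)}(u)=u$ and $g^{(l)}=\mathsf T_{d_l}\,\alpha(A^{(l)}g^{(l-1)}+b^{(l)})$, componentwise. Neither $\alpha$ nor $\mathsf T_{d_l}$ increases variance. By induction, the variances of the components of $A^{(l)}g^{(l-1)}$ sum to at most $B^{2l}p$, whatever the width. By \eqref{eq:neuron}, the error $\epsilon_l$ between $g^{(l)}$ and $x^{(l)}$ satisfies, in either norm,
\[
\epsilon_l\le B\epsilon_{l-1}+2\delta B^l\sqrt p,\qquad\text{so}\qquad\epsilon_L\le2L\delta B^L\sqrt p=\epsilon\sqrt p/2.
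\]
Also $\|g^{(L)}\|\le(L+1)B^L\sqrt p$. Let $\cN_n$ be a net of this ball of $V_d^p$ with mesh $\epsilon\sqrt p/(2N)$ in $\|\cdot\|$. Its mesh in the sup norm is at most $\epsilon\sqrt p/2$, and we can take $\log|\cN_n|\le pN\log(CN/\delta)=n^{o(1)}$. This proves (a).

\step{Step 4: Deduce (b) and (c).}
Statement (b) holds with $\cN_n$ in place of $\cG_n$. This follows from Hoeffding's inequality on a finite net of Lipschitz test functions on $\cC$, because $\log(m|\cN_n|)=o(n)$. Replacing $G^\circ$ by $G$ changes the average by at most $2\epsilon\sqrt k$.

For (c), the Poincar\'e inequality on the cube gives
\[
\int\big(|G|-\|G\|\big)^2d\P_U\le2\,{\rm Var}_{\P_U}|G|\le2B^{2L}=o(\log n)=o(m).
\]
Thus (c) holds with $\P_U$ in place of $\bP_n^U$. Hoeffding's inequality compares the two measures uniformly over $\cN_n$. Exchanging $G$ and $G^\circ$ costs at most $2\epsilon\sqrt k$ under either measure. In both parts, let $\epsilon\downarrow0$.
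\end{proof}

\begin{lemma}\label{lem:converse}
Suppose Assumption~\ref{as:class} holds and $R<\infty$. For every $\eta>0$,
\[
\sup_{G\in\cG_n}\max_J\sup_\gamma\ \gamma\big\{(u,z):s_J(z,\Pi G(u))\le-\eta\big\}=o_\P(1),
\]
where $\gamma$ ranges over all couplings of $\Lambda_n$ and $\bP_n^Z$.
\end{lemma}

\begin{proof}
We reduce each case to Lemma~\ref{lem:code}.

\step{Case (a).}
Take $\cN_n$ and $G^\circ$ from Lemma~\ref{lem:net}(a). By \eqref{eq:lip}, the event in question implies
\[
s_J(z,\Pi G^\circ(u))\le-\eta/2\qquad\text{or}\qquad|G(u)-G^\circ(u)|\ge\eta\sqrt m/(2C_0).
\]
The first set has $\gamma$-mass $o_\P(1)$, uniformly, by Lemma~\ref{lem:code} applied to the codebooks $\{\Pi G^\circ(U_l):l\le n\}$, $G^\circ\in\cN_n$. The second has mass at most $4kC_0^2\epsilon^2/\eta^2$. Let $\epsilon\downarrow0$.

\step{Case (b).}
Enlarging $K_n$ if necessary, assume $K_n\ge\sqrt p$. Put $t_n=\eta\sqrt m/(4C_0K_n)$. Then $t_n$ is bounded and $t_n\sqrt{\log n}\to\infty$. Fix $\epsilon>0$, and suppose some $G,J,\gamma$ give mass at least $2\epsilon$. Let
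\[
A_i=\{u:s_J(Z_i,\Pi G(u))\le-\eta\}.
\]
Then $\sum_i\min\{\P_U(A_i),1/n\}\ge2\epsilon$. Hence at least $\epsilon n$ indices have $\P_U(A_i)\ge\epsilon/n$.

The Gaussian isoperimetric inequality \citep{borell} says that the $t$-neighborhood of a set of standard Gaussian mass $\Phi(x)$ has mass at least $\Phi(x+t)$. The same holds for $\P_U$, which is a $1$-Lipschitz image of the Gaussian law. For the indices above, the $t_n$-neighborhood of $A_i$ therefore has mass at least
\[
\omega_n/n:=\Phi(-x_n+t_n),\qquad\text{where }x_n=-\Phi^{-1}(\epsilon/n)\sim\sqrt{2\log n}.
\]
Since $(\log\Phi)'(-x)\ge x$, we have $\omega_n\ge\epsilon\exp\{t_n(x_n-t_n)\}\to\infty$.

Put $M=\lceil n/\omega_n\rceil=o(n)$. A sample of size $M$ from $\P_U$ meets each of these neighborhoods with probability at least $1-e^{-1}$. So some points $u_1,\dots,u_M$ meet at least $\epsilon n/2$ of them. Round each $\Pi G(u_l)$ to a fixed net of $\cC^m$ with mesh $\eta\sqrt m/(4C_0)$ and at most $e^{Cm}$ points. By \eqref{eq:lip}, the resulting codebook $\cY$ has $\min_{y\in\cY}s_J(Z_i,y)\le-\eta/2$ for at least $\epsilon n/2$ indices.

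All codebooks of this form lie in a nonrandom family of log-cardinality at most $CMm=o(nm)$. By Lemma~\ref{lem:code}, the supposition has probability tending to zero.
\end{proof}

\end{document}
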